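# The Minimax Regret of Uncapacitated Joint Assortment-Inventory Optimization under MNL Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer repeatedly stocks $N$ products, pays for the units it orders, and learns a multinomial logit (MNL) model from customers who substitute when products sell out. The number of customers per cycle has a known distribution with mean $M$ and standard deviation $\sigma$. Without capacity constraints, the results of Liang, Mao and Wang (2023) place the regret over $T$ cycles between $\sqrt{MT}$ and $\sqrt{MNT}$, up to logarithms. We show that neither order is correct in general. For every log-concave arrival distribution and every $T\ge N$, we prove the lower bound

$$\Omega\Big(\sqrt{T\,\big(M+N\min\{M,\;N+\sigma\}\big)}\Big).$$

We also give an algorithm that attains it, up to a factor $\sqrt{\log (NT)}$ and an additive term logarithmic in $T$. For Poisson arrivals with $M\ge N^2$, the earlier upper bound can therefore be improved by a factor $\sqrt N$, although not by the earlier algorithm. For geometric arrivals, only its logarithm can be improved.

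*Key words:* assortment planning, stockout-based substitution, multinomial logit, minimax regret, overdispersion

## 1. Introduction

A retailer of perishable goods decides each day how much of each product to stock. Unsold units lose value, and sold-out products push customers toward what remains. When preferences are unknown, the stocking decision also determines what the retailer learns.

Liang, Mao and Wang (2023), henceforth LMW, formulate this problem under the MNL model. Their algorithm inflates both the estimated attractions and the known unit profits, and has regret $\tilde O(\sqrt{MNT})$. Their lower bound matches when at most $K\le N/4$ products may be carried, but is only $\Omega(\sqrt{MT})$ when $K=N$. They ask whether a sharper analysis or a different algorithm can close the gap. Their lower bound uses instances in which optimal inventories never run out, so it does not reveal how stockouts affect the cost of learning.

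We determine this cost when inventory is limited by ordering costs rather than capacities. This is the model of LMW's large-scale experiments, and their electronic companion extends the $\tilde O(\sqrt{MNT})$ bound to it. The answer is governed by

$$D:=M+N\min\{M,\;N+\sigma\}.$$

We prove three results. First, every policy has worst-case regret $\Omega(\sqrt{DT})$, for each log-concave arrival distribution (Theorem 2). Second, a new algorithm has regret $\tilde O(\sqrt{DT})$ plus a term logarithmic in $T$, for every arrival distribution with finite variance (Theorem 1). Third, LMW's algorithm incurs regret $\Omega(\sqrt{MNT\log T})$ even with deterministic arrivals (Proposition 1). The resulting rates, for large $T$ and up to logarithms, are as follows.

| Arrivals | $M\le N$ | $N\le M\le N^2$ | $M\ge N^2$ |
|---|---|---|---|
| Deterministic or Poisson | $\sqrt{MNT}$ | $N\sqrt T$ | $\sqrt{MT}$ |
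| Geometric | $\sqrt{MNT}$ | $\sqrt{MNT}$ | $\sqrt{MNT}$ |

Variable traffic makes learning harder even though its distribution is known. It creates a need for backup products on busy days. Carrying many backups is unprofitable, so the retailer must find the best few among many candidates.

Section 2 discusses related work and Section 3 states the model. Section 4 presents the algorithm, Section 5 gives the regret bounds, and Section 6 concludes. Complete proofs appear in the Electronic Companions.

## 2. Literature Review

**MNL choice model and assortment optimization.** Without inventory, revenue-ordered assortments are optimal (Talluri and van Ryzin 2004). With one customer per period, the minimax regret is $\tilde\Theta(\sqrt{NT})$ when $K\le N/4$ (Agrawal et al. 2019, Chen and Wang 2018). It is $\Theta(\sqrt T)$ when there is no constraint (Chen et al. 2021). Cai et al. (2026) add Poisson arrivals and pricing to the MNL-bandit. Our results identify when the independence of $N$ found by Chen et al. survives ordering costs and stockouts.

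**Joint assortment and inventory planning.** The static model goes back to Mahajan and van Ryzin (2001). Zhang et al. (2025) bound the gap to its fluid relaxation. A fixed gap per cycle accumulates linearly in $T$, so such bounds do not determine the regret against the exact optimum. LMW's bounds are, to our knowledge, the best previously available for our problem.

We borrow several ideas from this literature:

- LMW's counting estimator, and their observation that profit can decrease in the attraction of a product worth carrying.
- The stability of expected sales (Aouad and Segev 2023) and their diminishing returns (Aouad et al. 2018). We reprove the cases we need.
- The sales-based inequalities of Gallego et al. (2015).
- The customer-by-customer accounting of profit that Honhon et al. (2010) use in a fluid model.

**Multi-armed bandit problem.** Phased elimination with an optimal design is standard, as are two-point, hypercube and single-best-arm lower bounds (Lattimore and Szepesvári 2020). So are median-of-means estimation and the embedding of discrete choices in Poisson processes. What is new here is the structure of near-optimal inventories (Lemma 1) and the hard instances of Lemmas 3 and 4.

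## 3. Problem Formulation

There are $N\ge2$ products. Product $i\in[N]$ has a known price $r_i$ and ordering cost $o_i$, both net of salvage value, with $0\le o_i\le r_i\le1$. Its attraction $v_i\in[v_{\min},1]$ is unknown. The outside option has index $0$, with $v_0=1$, $r_0=o_0=0$ and unlimited stock.

In cycle $t$, the retailer chooses any $u_t\in\mathbb Z_+^N$, and $M_t$ customers then arrive one at a time. A customer who finds the set $S$ in stock chooses $i\in S\cup\{0\}$ with probability $v_i/(1+\sum_{j\in S}v_j)$. All choices are observed, and leftovers are salvaged. The $M_t$ are i.i.d. with a known distribution of mean $M\ge1$ and standard deviation $\sigma<\infty$. We write $\bar F(m)=\mathbb P(M_1\ge m)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1. Static Problem

Let $X_i$ be the number of customers who choose $i$ in a cycle, and let $x_i(u;v)=\mathbb EX_i$, so that $\sum_{i=0}^Nx_i=M$. Define

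$$\Pi(u;v)=\sum_{i=1}^N\big(r_ix_i(u;v)-o_iu_i\big),\qquad \Pi^*(v)=\sup_u\Pi(u;v),\qquad g_i(u;v)=v_i\frac{\partial\Pi(u;v)}{\partial v_i}.$$

The *gap* of $u$ at $v$ is $\Pi^*(v)-\Pi(u;v)$. We omit arguments when they are clear.

### 3.2. Online Problem

A policy $\pi$ chooses $u_t$ from past observations, possibly at random, and may know $T$. Its regret and the minimax regret are

$$\mathrm{Reg}(\pi;v,T)=\mathbb E\sum_{t=1}^T\big(\Pi^*(v)-\Pi(u_t;v)\big),\qquad \mathrm{Reg}^*(T)=\sup_{r,o}\,\inf_\pi\,\sup_v\,\mathrm{Reg}(\pi;v,T).$$

The arrival distribution is held fixed in $\mathrm{Reg}^*(T)$.

## 4. The Online Optimization Algorithm

### 4.1. The Limits of Tuning Unit Profits

LMW raise the price of each product by the relative width of its confidence interval. A slightly unprofitable product then stays on the shelf until its own attraction is known accurately, even when that attraction is irrelevant to the decision.

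**Proposition 1.** *Let $M_t\equiv M$, $o=0$, $v=(1,\frac12,\dots,\frac12)$ and $r=(1,\frac12-\Delta,\dots,\frac12-\Delta)$, where $\Delta=\sqrt{N\log T/(MT)}$. For all large $T$, Algorithm 1 of LMW, run with $v_{\max}=1$ and an exact oracle, has regret at least $c\sqrt{MNT\log T}$.*

### 4.2. Sensitivity of Near-Optimal Inventories

Estimation errors matter only to the extent that they affect competing inventories differently. The next lemma shows that the profit gradients of near-optimal inventories are almost proportional.

**Lemma 1.** *Suppose that $u$ and $u^\circ$ both have gap at most $M^{-1/2}$ at $v\in(0,1]^N$, and that $\alpha:=x_0(u)/x_0(u^\circ)\le2$. Then, with $0/0=0$,*

$$\sum_{i=1}^N\frac{\big(g_i(u)-\alpha g_i(u^\circ)\big)^2}{x_i(u)+x_i(u^\circ)}\le C\min\{M,\;N+\sigma+\sqrt M\}.$$

We can therefore measure the profit of one reference inventory directly, and use it to cancel most of the estimation error for all the others.

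### 4.3. Proposed Algorithm

Let $C_1$ and $C_2$ be large absolute constants, chosen in this order. Set

$$L=\log(2NT),\qquad H=M^3+\frac{2N(M^2+\sigma^2)}{\bar F(1)},\qquad\delta=\frac1{40\sqrt H},$$

and fix an integer $U$ with $\mathbb E(M_1-U)_+\le1/(4MT)$. Let $R_m(u;v)$ be the expected revenue from exactly $m$ customers.

Following LMW, the *counting estimate* of $v_i$ from $k$ purchases is $\min\{1,k/k'\}$. Here $k'$ counts the no-purchases that occur, while $i$ is in stock, before its $k$th purchase.

**Algorithm 1 (Elimination with a reference inventory).**

*Warm-up.* For each $i$ in turn, stock one unit of $i$ and nothing else until it has been bought $\lceil C_1HL\rceil$ times. Let $\tilde v$ be the vector of counting estimates, and put $\tilde x_i(u)=x_i(u;\tilde v)$. Define

$$\mathcal V=\{v'\in(0,1]^N:\|\log v'-\log\tilde v\|_\infty\le\delta\}.$$

Let $\mathcal A_1$ consist of all $u\in\{0,\dots,U\}^N$ with gap at most $\frac12M^{-1/2}$ at $\tilde v$.

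*Phase $\ell=1,2,\dots$*, with $n=n_\ell=4^\ell(N+\lceil C_1L\rceil)$:

1. Choose $u^\circ\in\mathcal A_\ell$ to maximize $\tilde x_0$, and stock it for $n$ cycles. Let $\hat\Pi^\circ$ be $\Pi(u^\circ;\tilde v)$ plus the median of means, with $\lceil C_1L\rceil$ blocks, of the differences between realized revenue and $R_{M_t}(u^\circ;\tilde v)$.
2. Choose a distribution $\mu$ on $\mathcal A_\ell$ to maximize $\sum_i\log y_i$, where $y_i=\sum_u\mu(u)\tilde x_i(u)$ and $i$ ranges over products stocked by some member of $\mathcal A_\ell$. By Carathéodory's theorem, take its support to have at most $N+1$ points. Stock each $u$ for $\lceil n\mu(u)\rceil$ cycles.
3. If $ny_i\ge C_1HL$, let $\hat v_i$ be the counting estimate from the first $\lceil ny_i/4\rceil$ purchases of $i$ in Step 2. Otherwise, or if there are too few purchases, let $\hat v_i=\tilde v_i$. Project $\hat v$ coordinatewise onto $\mathcal V$.
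4. Give each $u\in\mathcal A_\ell$ the score
$$\hat\Pi(u)=\Pi(u;\hat v)+\frac{\tilde x_0(u)}{\tilde x_0(u^\circ)}\Big(\hat\Pi^\circ-\Pi(u^\circ;\hat v)\Big).$$
Keep in $\mathcal A_{\ell+1}$ the inventories within $2C_2\sqrt{DL/n}$ of the highest score.

## 5. Regret Analysis

### 5.1. Regret Upper Bound

**Theorem 1.** *For every arrival distribution as in Section 3 and all $r,o,v,T$, the regret of Algorithm 1 is at most*

$$C\sqrt{DT\log(2NT)}+\frac{C\,NMH}{\bar F(1)\,v_{\min}}\log(2NT).$$

**Proof outline.** The design in Step 2 guarantees $\sum_i\tilde x_i(u)/y_i\le N$ for every surviving $u$. By Lemma 1, the error left after the correction in Step 4 is of order $\sqrt{N\min\{M,N+\sigma+\sqrt M\}L/n}$. Measuring the reference profit adds $\sqrt{ML/n}$. Both terms are $O(\sqrt{DL/n})$, and we sum over the phases.

### 5.2. Regret Lower Bound

The lower bound requires that $\sigma$ reflect the actual spread of the arrival distribution.

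**Assumption 1.** *For all $m$, $\sigma\,\mathbb P(M_1=m)\le1$.*

Every discrete log-concave distribution satisfies Assumption 1 (Bobkov et al. 2022, Proposition 7.4). This covers deterministic, binomial, Poisson and geometric arrivals, and negative binomial arrivals with shape at least one. The assumption excludes, for example, a store with $0$ or $2M$ customers per cycle, whose traffic is deterministic whenever it is positive.

**Theorem 2.** *Under Assumption 1, if $T\ge N$ and $v_{\min}\le1/(4\max\{M,N\})$, then $\mathrm{Reg}^*(T)\ge c\sqrt{DT}$.*

Three constructions give the three terms of $D$. Each lemma below is stated under the hypotheses of Theorem 2. The first extends the known bound to random arrivals.

**Lemma 2.** $\mathrm{Reg}^*(T)\ge c\sqrt{MT}$.

**Lemma 3.** $\mathrm{Reg}^*(T)\ge c\sqrt{N\min\{M,N\}\,T}$.

**Lemma 4.** *There is an absolute constant $C_3\ge1$ such that $\mathrm{Reg}^*(T)\ge c\sqrt{N\sigma T}$ whenever $N\ge C_3$ and $\sigma\ge C_3(N+M/N)$.*

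If the conditions of Lemma 4 hold, then $D\le2N\sigma$. If either fails, then $D\le(1+C_3)(M+N\min\{M,N\})$. The three lemmas therefore imply Theorem 2.

**Proof outline for Lemma 4.** We use about $M/\sigma$ *premium* products, which have a positive ordering cost. The remaining *basic* products have a low price and no ordering cost. On busy days, about $\sigma$ customers arrive after the premium products sell out. Basic products serve these customers, but they also divert earlier customers from premium products.

We balance the two effects so that a near-optimal inventory carries at most three basic products in quantity. We then find an attraction level at which making one of them *less* attractive raises profit at rate $c\sigma$. This is the non-monotonicity of LMW's Example 2, now at scale $\sigma$. The retailer faces a bandit with at least $N/2$ arms, and can afford only $O(\sigma)$ informative purchases per cycle.

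## 6. Concluding Remarks

Without capacity constraints, the minimax regret for log-concave arrivals has order $\sqrt{DT}$, up to a factor $\sqrt{\log(NT)}$. The lower bound holds from $T=N$ onward. The upper bound matches it once $T$ exceeds a polynomial in $M$, $N$ and $1/v_{\min}$, which we have not optimized.

Algorithm 1 enumerates inventories and is not computationally efficient. We do not know whether its rate can be attained with one static optimization per cycle, as in LMW. We also leave open the exact rate for a given total inventory capacity, and for a given $K$ with $N/4<K<N$.

# Electronic Companions

## EC.1. A Continuous-Time Representation

Let $Y_0,\dots,Y_N$ be independent Poisson processes with rates $v_0,\dots,v_N$, independent of $M_1$. Call the first $u_i$ points of $Y_i$ *active*, with $u_0=\infty$, and let $Z(s)$ count the active points in $[0,s]$. Let $\tau_m$ and $d_m$ be the time and label of the $m$th active point, with $\tau_0=d_0=0$. By memorylessness, $d_1,d_2,\dots$ are distributed as the choices of an endless line of customers.

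Put $\tau=\tau_{M_1}$ and $\zeta=r_{d_{M_1}}$, so that $X_i=\min\{u_i,Y_i(\tau)\}$. Let $\Lambda_i$ be $v_i$ times the length of time in $[0,\tau]$ during which $i$ is in stock. In particular, $\Lambda_0=\tau$.

**Moments and stability.** Wald's identities give

$$\mathbb E\Lambda_i=\mathbb E(X_i-\Lambda_i)^2=x_i,\qquad \mathbb EY_i(\tau)=\mathbb E(Y_i(\tau)-v_i\tau)^2=v_ix_0\ge x_i.\tag{1}$$

Suppose $\|\log v'-\log v\|_\infty\le\epsilon$. Rescaling the clocks moves every point, and hence $\tau$, by a factor in $[e^{-\epsilon},e^\epsilon]$. Since $x_i=\mathbb E\Lambda_i$,

$$e^{-2\epsilon}x_i(u;v)\le x_i(u;v')\le e^{2\epsilon}x_i(u;v).\tag{2}$$

**Comparison with a fixed time.** Fix $s$ and let $\bar X_i=\min\{u_i,Y_i(s)\}$. Then

$$\sum_{i=0}^N|X_i-\bar X_i|=|M_1-Z(s)|,\qquad\operatorname{Var}\bar X_i\le\mathbb E\bar X_i.\tag{3}$$

The identity holds because all the differences have the same sign. For the inequality, use the Poincaré inequality $\operatorname{Var}f(Y)\le\lambda\,\mathbb E(f(Y+1)-f(Y))^2$ for a Poisson variable $Y$ of mean $\lambda$. Its right side here is $\lambda\mathbb P(Y<u_i)=\mathbb E[Y\mathbf 1\{Y\le u_i\}]$.

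Let $\bar s$ solve $\mathbb EZ(\bar s)=M$. Then $\|M_1-Z(\bar s)\|_2\le\sigma+\sqrt M$. For any $a_i\in[0,1]$, it follows that the standard deviation satisfies

$$\operatorname{sd}\Big(\sum_ia_iX_i\Big)\le\sigma+2\sqrt M.\tag{4}$$

**Derivatives.** Treating $v_0$ as a variable too, we have for $i=0,\dots,N$

$$\begin{aligned}g_i&=\mathbb E\big[(r_i-\zeta)\Lambda_i\mathbf 1\{X_i<u_i\}\big],\\ v_i\,\partial g_i/\partial v_i&=\mathbb E\big[(r_i-\zeta)\Lambda_i(X_i+1-\Lambda_i)\mathbf 1\{X_i<u_i\}\big].\end{aligned}\tag{5}$$

To see this, condition on $M_1=m$ and on the other processes. Let their active points be $s_1<s_2<\cdots$, with prices $r'_1,r'_2,\dots$. If they run out, set $s_k=\infty$ and $r'_k=0$. The revenue equals

$$\sum_{k\le m}r'_k+\sum_{j=1}^{\min\{u_i,m\}}(r_i-r'_{m-j+1})\,\mathbf 1\{Y_i(s_{m-j+1})\ge j\}.$$

For a Poisson variable of mean $\lambda$, the first two derivatives of $\mathbb P(Y\ge j)$ in $\log\lambda$ are $\lambda\mathbb P(Y=j-1)$ and $\lambda(j-\lambda)\mathbb P(Y=j-1)$. The event $\{Y_i(s_{m-j+1})=j-1\}$ equals $\{X_i=j-1,\ d_m\ne i\}$. On it, $\Lambda_i=v_is_{m-j+1}$ and $\zeta=r'_{m-j+1}$. Since $r_i-\zeta=0$ when $d_m=i$, summing over $j$ gives (5). The differentiated sums are $O(m^2)$, which justifies differentiating under the expectation.

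By (1), (5) and the Cauchy–Schwarz inequality,

$$|g_i|\le x_i,\qquad |v_i\,\partial g_i/\partial v_i|\le x_i+\sqrt{x_i}\,\min\{x_i+\sigma+3\sqrt M,\ v_i(4M+\sigma)\}.\tag{6}$$

Here the minimum bounds $\|\Lambda_i\|_2$, by (1), (4) and $\Lambda_i\le v_i\Lambda_0$.

**Comparison with the fluid value.** Let $p_i=r_i-o_i$, and let $R^*$ solve $\sum_{i\ge1}v_i(p_i-R^*)_+=R^*$. This is the optimal single-customer revenue at prices $p$. Since $u_i\ge x_i$ and $\sum_{i\ge0}x_i=M$,

$$MR^*-\Pi(u)\ge MR^*-\sum_ip_ix_i=\sum_{i\ge1}\Big[(p_i-R^*)_+(v_ix_0-x_i)+(R^*-p_i)_+x_i\Big].\tag{7}$$

Every term on the right is nonnegative. If $o=0$, then $\Pi^*=MR^*$.

**Information.** Let $v'$ be obtained by multiplying $v_i$ by $e^\epsilon$, where $|\epsilon|\le1$. A customer who chooses $i$ with probability $q$ under $v$ contributes $\log(1+q(e^\epsilon-1))-q\epsilon\le q\epsilon^2$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the laws of the history under any policy satisfy

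$$\mathrm{TV}(\mathbb P_v,\mathbb P_{v'})\le|\epsilon|\Big(\mathbb E_v\sum_{t\le T}x_i(u_t;v)\Big)^{1/2}.\tag{8}$$

## EC.2. Proof of Proposition 1

We recall the relevant features of LMW's algorithm. In cycle $t$, it maximizes expected revenue using attractions at most $1$ and prices $\hat r_i$. If $Q_i>1/48$, then $\hat r_i=1$. Otherwise

$$\hat r_i=\min\{1,\ r_i+\mu_i^{\rm UCB}/\mu_i^{\rm LCB}-1\}.$$

Here $Q_i\ge(\log t)/k_i$, where $k_i$ counts past purchases of $i$. The confidence bounds satisfy $\mu_i^{\rm UCB}\ge\bar\mu_i(1+\sqrt{48Q_i})$ and $\mu_i^{\rm LCB}\le\max\{1,\bar\mu_i\}$. The statistic $\bar\mu_i$ averages the first $k_i$ terms of an i.i.d. sequence with mean $1/v_i$.

By the strong law, with probability tending to one, $\bar\mu_i\ge1$ for all $i\ge2$ whenever $k_i\ge\log(T/2)$. On this event, suppose that $t\ge T/2$ and some $i\ge2$ has $k_i<\log(T/2)/\Delta^2$. Then $\hat r_i>1/2$.

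Under the optimistic parameters, product 1 alone earns at most $1/2$ per customer, so adding $i$ is strictly better. Because stock is free, the oracle's inventory offers every customer an optimistically optimal assortment. Each customer in that cycle therefore sees a product other than 1, and buys such a product with probability at least $1/5$.

Either this situation persists through the second half of the horizon, or every $k_i$ with $i\ge2$ reaches $\log(T/2)/\Delta^2\ge MT/(2N)$. Hence, with probability tending to one, products $2,\dots,N$ sell at least $MT/20$ units in total. Since $R^*=1/2$, (7) shows that the regret is at least $\Delta$ times their expected sales. ∎

## EC.3. Proof of Lemma 1

The bound $CM$ follows from $|g_i|\le x_i$. Put $B=N+\sigma+\sqrt M$ and assume $B\le M$. With $\eta=(\sqrt{NM}+\sigma)/M$, we have

$$M^{-1/2}\le\eta,\qquad M\eta^2\le2B,\qquad B\le2\eta M.$$

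Steps 2–5 apply to any $u$ with gap at most $M^{-1/2}$.

**Step 1: the optimal value.** Let $S=\{i:p_i>R^*\}$ and $s=M/(1+\sum_{i\in S}v_i)$. Stock $\lfloor v_is\rfloor$ units of each $i\in S$ and nothing else. At time $s$,

$$\sum_{i\in S\cup\{0\}}\mathbb E|\bar X_i-v_is|\le N+\sqrt{(N+1)M}.$$

By (3), $\sum_{i\in S}|x_i-v_is|\le C\eta M$. Since $\sum_{i\in S}p_iv_is=MR^*$, this and (7) give

$$R^*-C\eta\le\rho:=\Pi^*/M\le R^*.\tag{9}$$

**Step 2: a first-order condition.** We claim that if $i\ge1$ and $u_i\ge1$, then

$$\big|\mathbb E[(r_i-\zeta)\mathbf 1\{X_i=u_i\}]-o_i\big|\le C(\eta+u_i^{-1/2}).\tag{10}$$

An extra unit of $i$ sells exactly when $Y_i(\tau)>u_i$, and it then displaces $d_{M_1}$. Hence, even when $u_i=0$,

$$\mathbb E[(r_i-\zeta)\mathbf 1\{Y_i(\tau)>u_i\}]\le o_i+\eta.\tag{11}$$

Removing a unit matters only when $X_i=u_i$, and $d_{M_1+1}$ then replaces it. Hence

$$\mathbb E[(r_i-r_{d_{M_1+1}})\mathbf 1\{X_i=u_i\}]\ge o_i-\eta.\tag{12}$$

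Next, $\mathbb P(Y_i(\tau)=u_i)\le2/\sqrt{u_i}$. Indeed, condition as in the proof of (5), with $s_0=0$. The event requires that $Y_i(s_{m-u_i})=u_i$, or that the $u_i$th point of $Y_i$ lie in $(s_{m-u_i},s_{m-u_i+1})$. A Poisson variable equals $k$ with probability at most $1/\sqrt{k+1}$. Thus the first probability, and the density of the $u_i$th point, are both at most $1/\sqrt{u_i}$. The interval has expected length at most one, because $Y_0$ is always active. With (11), this proves the upper half of (10).

For the lower half, define $\phi_m=r_{d_m}\mathbf 1\{i\text{ is sold out before customer }m\}$, with $\phi_0=0$. Then

$$\zeta\mathbf 1\{X_i=u_i\}\le\phi_{M_1}+\mathbf 1\{Y_i(\tau)=u_i\},\qquad\phi_{M_1+1}=r_{d_{M_1+1}}\mathbf 1\{X_i=u_i\}.$$

Insert into $Y_0$ one point uniform on $[0,s^*]$, where $s^*=M/(2N+2)$. The new law has density $Y_0(s^*)/s^*$ with respect to the old one, so their total variation distance is at most $1/\sqrt{s^*}\le2\eta$. On $\{\tau>s^*\}$, the new $\phi_{M_1+1}$ equals the old $\phi_{M_1}$.

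Since $\mathbb EZ(s^*)\le M/2$, Markov's inequality for the centered difference gives $\mathbb P(\tau\le s^*)=\mathbb P(Z(s^*)\ge M_1)\le2\eta$. Therefore $\mathbb E\phi_{M_1}\le\mathbb E\phi_{M_1+1}+4\eta$, and (12) completes the proof of (10).

**Step 3: the gradient.** Take $\bar X_i$ at time $\bar s$, and put $\kappa_i=1+\mathbb E|X_i-\bar X_i|$. By (1) and (3),

$$\sum_{i=0}^N\kappa_i\le2B,\qquad\mathbb E|\Lambda_i-x_i|\le2\sqrt{x_i}+3\kappa_i.\tag{13}$$

Replace $\Lambda_i$ by $x_i$ in (5), and apply (10) and $x_i\le u_i$. This gives

$$|g_i-x_i(p_i-\mathbb E\zeta)|\le C(\sqrt{x_i}+\eta x_i+\kappa_i),\qquad i=0,\dots,N.\tag{14}$$

The cases $i=0$ and $u_i=0$ do not need (10).

Scaling all $N+1$ attractions leaves profit unchanged, so $\sum_{i\ge0}g_i=0$. Summing (14) gives $|\sum_ip_ix_i-M\mathbb E\zeta|\le C\eta M$. Since $\Pi(u)\le\sum_ip_ix_i\le MR^*$, (9) yields $|\mathbb E\zeta-R^*|\le C_0\eta$ for an absolute constant $C_0$. Define

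$$h_i=\big(p_i-R^*-(C_0+1)\eta\big)_+.$$

These numbers do not depend on $u$, and $\sum_{i\ge1}v_ih_i\le R^*\le1$.

**Step 4: low-margin products sell little.** Let $J=\{i\ge1:p_i<\rho\}$ and $\bar x_i=\mathbb E\bar X_i$. Put $\gamma=M/(M-\sum_{i\in J}\bar x_i)\ge1$. We compare $u$ with an inventory that drops $J$ and scales up the rest.

Since $\mathbb E[\gamma Y_i(\bar s)\mid Y_i(\gamma\bar s)]=Y_i(\gamma\bar s)$, Jensen's inequality gives $\mathbb E\min\{\gamma u_i,Y_i(\gamma\bar s)\}\ge\gamma\bar x_i$. For $i\in[N]\setminus J$, we can thus choose a real $a_i\in[0,\gamma u_i]$ with $\mathbb E\min\{a_i,Y_i(\gamma\bar s)\}=\gamma\bar x_i$. Round the $a_i$ to neighboring integers, independently and without bias. This preserves these expectations.

For the resulting random inventory, the number of active points by time $\gamma\bar s$ has mean $M$ and variance at most $M+N$. By (3),

$$\rho M\ge\gamma\sum_{i\in[N]\setminus J}(r_i\bar x_i-o_iu_i)-B.$$

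Near-optimality of $u$ and (3) also give $\rho M\le\sum_{i\in[N]}(r_i\bar x_i-o_iu_i)+B$. Divide the first inequality by $\gamma$, combine the two, and use $u_i\ge\bar x_i$ on $J$. We obtain $\sum_{i\in J}(\rho-p_i)\bar x_i\le2B$, and hence $\sum_{i\in J}(\rho-p_i)x_i\le3B$.

Now $|p_i-\mathbb E\zeta-h_i|\le C\eta+(\rho-p_i)_+$. By (14), for $i\ge1$,

$$|g_i-h_ix_i|\le C(\sqrt{x_i}+\eta x_i)+C\kappa'_i,\qquad\kappa'_i:=\kappa_i+(\rho-p_i)_+x_i,$$

where $\sum_{i\ge1}\kappa'_i\le5B$. Also $|g_i-h_ix_i|\le2x_i$. For nonnegative numbers,

$$e\le a+b\ \text{ and }\ e\le f\quad\Longrightarrow\quad e^2\le4a^2+2bf.\tag{15}$$

Consequently,

$$\sum_{i\ge1}\frac{(g_i-h_ix_i)^2}{x_i}\le C(N+\eta^2M+B)\le CB.\tag{16}$$

**Step 5: high-margin products lose little demand.** Put $\lambda_i=v_ix_0$. By (1), $\lambda_i-x_i=\mathbb E(Y_i(\tau)-u_i)_+$. By (11), $p_i-\mathbb E\zeta-\eta\le\mathbb P(Y_i(\tau)\le u_i)$, so $h_i\le\mathbb P(Y_i(\tau)\le u_i)$.

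Let $Y'$ be an independent copy of $Y_i(\tau)$. Using (1), and (13) with $i=0$,

$$h_i(\lambda_i-x_i)\le\mathbb E(Y_i(\tau)-Y')_+\le\mathbb E|Y_i(\tau)-\lambda_i|\le\sqrt{\lambda_i}+CBv_i.$$

The left side is also at most $h_i\lambda_i$. By (15),

$$\sum_{i\ge1}h_i^2\big(\sqrt{\lambda_i}-\sqrt{x_i}\big)^2\le\sum_{i\ge1}\frac{h_i^2(\lambda_i-x_i)^2}{\lambda_i}\le4N+CB\sum_{i\ge1}v_ih_i\le CB.\tag{17}$$

**Step 6: two inventories.** Mark the quantities of $u^\circ$ with a circle. Since $\lambda_i=\alpha\lambda_i^\circ$ and $\alpha\le2$,

$$\frac{(x_i-\alpha x_i^\circ)^2}{x_i+x_i^\circ}\le3\big(\sqrt{x_i}-\sqrt{\alpha x_i^\circ}\big)^2\le6\big(\sqrt{x_i}-\sqrt{\lambda_i}\big)^2+12\big(\sqrt{x_i^\circ}-\sqrt{\lambda_i^\circ}\big)^2.$$

Write $g_i-\alpha g_i^\circ=(g_i-h_ix_i)-\alpha(g_i^\circ-h_ix_i^\circ)+h_i(x_i-\alpha x_i^\circ)$, and apply (16) and (17) to both inventories. ∎

## EC.4. Proof of Theorem 1

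**Counting estimates.** Consider the customers who find $i$ in stock and choose $i$ or $0$. Each chooses $i$ with conditional probability $v_i/(1+v_i)$. The no-purchase counts between purchases are therefore i.i.d. geometric with mean $1/v_i$, as in LMW's Lemma 1. After multiplication by $v_i\le1$, their tail at $y$ is at most $2^{-y}$. By Bernstein's inequality, the estimate from a prescribed number $k\ge CL$ of purchases has logarithmic error at most $C\sqrt{L/k}$, except with probability $e^{-2L}$.

**Warm-up.** For large $C_1$, it follows that $v\in\mathcal V$ except with probability $Ne^{-2L}$. Each warm-up cycle has gap at most $M+1$, and produces a purchase with probability at least $\bar F(1)v_{\min}/2$. The expected warm-up regret is thus bounded by the second term of the theorem.

By (6), moving from $\tilde v$ to any point of $\mathcal V$ changes every profit by at most $M\delta\le M^{-1/2}/40$. Every member of $\mathcal A_1$ therefore has gap at most $M^{-1/2}$ throughout $\mathcal V$.

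Truncating an inventory at $U$ does not affect the first $U$ customers. Hence the best $u^\dagger\in\{0,\dots,U\}^N$ at $v$ has gap at most $1/(4MT)$, and $u^\dagger\in\mathcal A_1$ when $v\in\mathcal V$. We now assume $v\in\mathcal V$ and condition on the history before a phase.

**Estimates within a phase.** First-order optimality of $\mu$ gives

$$\sum_i\tilde x_i(u)/y_i\le N\qquad\text{for all }u\in\mathcal A_\ell.\tag{18}$$

If $u_i\ge1$, then $x_i\ge\bar F(1)v_i/(N+1)$. Thus $\mathbb EX_i^2\le\mathbb E[M_1X_i]\le v_i\mathbb EM_1^2\le Hx_i$.

By (2), the expected number $E_i$ of purchases of $i$ in Step 2 is at least $ny_i/2$. The lower-tail bound for sums of independent nonnegative variables shows that more than $E_i/2$ occur, except with probability $\exp(-E_i/(8H))$. This is at most $e^{-2L}$ when $ny_i\ge C_1HL$. When $ny_i<C_1HL$, the warm-up error $\delta$ is already at most $\sqrt{C_1L/(ny_i)}$. In either case, except with probability $2e^{-2L}$,

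$$|\log\hat v_i-\log v_i|\le C\sqrt{L/(ny_i)}.\tag{19}$$

The differences in Step 1 are i.i.d. with mean $\Pi(u^\circ;v)-\Pi(u^\circ;\tilde v)$. Applying (4) and (6) conditionally on $M_t$ bounds their variance by $4M+\delta^2\mathbb EM_1^2\le5M$. Except with probability $e^{-2L}$, the median of means therefore satisfies

$$|\hat\Pi^\circ-\Pi(u^\circ;v)|\le C\sqrt{ML/n}.\tag{20}$$

**Scores.** Let $\tilde\alpha=\tilde x_0(u)/\tilde x_0(u^\circ)\le1$ and $f=\Pi(u;\cdot)-\tilde\alpha\Pi(u^\circ;\cdot)$. Then

$$\hat\Pi(u)-\Pi(u;v)=f(\hat v)-f(v)+\tilde\alpha\big(\hat\Pi^\circ-\Pi(u^\circ;v)\big).$$

At every point of $\mathcal V$, (2) shows that the ratio $\alpha$ of Lemma 1 is within $5\delta$ of $\tilde\alpha$. Since $\delta^2M\le1$, the lemma remains valid with $\tilde\alpha$ in place of $\alpha$. The mean value theorem in logarithmic coordinates, Cauchy–Schwarz, (2), (18) and (19) give

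$$|f(\hat v)-f(v)|^2\le C\min\{M,N+\sigma+\sqrt M\}\,\frac{NL}{n}\le\frac{CDL}{n}.$$

For the last inequality, note that either $\sqrt M\le N$ or $N\sqrt M\le M$. Together with (20), this shows that all scores are accurate within $C_2\sqrt{DL/n}$ for large $C_2$.

**Total regret.** All these events hold in all phases with probability at least $1-C/T$. Then $u^\dagger$ is never eliminated, and every inventory used in phase $\ell\ge2$ has gap at most $4C_2\sqrt{DL/n_{\ell-1}}+1/T$. That phase lasts at most $3n_\ell$ cycles, and starts only if $n_{\ell-1}\le T$. Summing gives $C\sqrt{DTL}$. The first phase costs at most $3n_1$.

Finally, every $u\in\mathcal A_1$ has $\Pi(u;\tilde v)\ge-1$. Its ordering cost is thus at most $M+1$, and its gap at $v$ is at most $2M+1$. The failure event contributes at most $CM$. Both $3n_1$ and $CM$ are absorbed in the second term of the theorem. ∎

## EC.5. Proofs of the Lower Bounds

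If $\sigma>0$, Assumption 1 gives $M=\sum_{m\ge1}\bar F(m)\ge\sum_{m\ge1}(1-m/\sigma)_+\ge(\sigma-1)/2$. Hence

$$\sigma\le3M,\qquad\mathbb EM_1^2\le10M^2.\tag{21}$$

### EC.5.1. Proof of Lemma 2

Take $o=0$, $r=(1,\frac13,0,\dots,0)$ and $v^0=(\frac12,\dots,\frac12)$. Obtain $v^\pm$ by multiplying the first coordinate by $e^{\pm\epsilon}$, where $\epsilon=1/(10\sqrt{MT})$. Then $R^*\ge\frac13+c\epsilon$ at $v^+$, and $\frac14\le R^*\le\frac13-c\epsilon$ at $v^-$.

If $x_2(u;v^0)\ge M/20$, then (2) and (7) show that $u$ has gap at least $c\epsilon M$ at $v^+$.

Otherwise, at $v^-$ we have $x_2\le M/10$ and $x_1\le x_0/2$, so $x_0/2+\sum_{i\ge3}x_i\ge0.3M$. By (7), the gap at $v^-$ is at least $c\epsilon\,(x_0/2-x_2+\sum_{i\ge3}x_i)\ge c\epsilon M/5$.

By (8), the two laws of the history are within $1/5$ in total variation. The two regrets therefore sum to at least $c\epsilon MT$. ∎

### EC.5.2. Proof of Lemma 3

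Let $w=1/(2\max\{M,N\})$, $\lambda=wM$ and $k=\lfloor N/2\rfloor$. Take $r_i=1$ for all $i$, and $v^0=(w,\dots,w)$.

**Choice of the ordering cost.** For any $j\ge0$, let $f_m(j)$ be the expected sales to $m$ customers from single units of $j$ products of attraction $w$. Put $q_j=jw/(1+jw)$, and for $j\ge1$ put $y_m(j)=1-f_m(j)+f_m(j-1)$. Then $y_0\equiv1$ and

$$f_{m+1}(j)=f_m(j)+q_jy_m(j),\qquad y_{m+1}(j)=(1-q_j)y_m(j)+q_{j-1}y_m(j-1).$$

By induction, $y_m\in[0,1]$. Also by induction, $y_m$ is nondecreasing, because

$$y_{m+1}(j+1)-y_{m+1}(j)\ge(2q_j-q_{j+1}-q_{j-1})\,y_m(j)\ge0.$$

So $f=\mathbb Ef_{M_1}$ is concave, with increments in $[0,1]$.

Any inventory of $j$ units sells to the next customer with probability at most $q_j$. By the first recursion and induction, its expected sales to $m$ customers are at most $f_m(j)$. Set every $o_i=f(k)-f(k-1)$. Then stocking one unit each of any $k$ products is optimal at $v^0$.

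**Derivatives.** Suppose all attractions lie in $[w/2,2w]$, so that their sum is at most one. By (1), (6) and (21), every $u$ satisfies

$$|g_i|\le x_i\le2\lambda,\qquad|v_i\,\partial g_i/\partial v_i|\le16\lambda.$$

If $u_i=1$, then (5) reads $g_i=v_i\mathbb E[\tau\mathbf 1\{X_i=0,\ d_{M_1}=0\}]$. Given $M_1=m$, this event has probability at least $\frac12(1+v_i)^{-m}\ge\frac12e^{-m/M}$. Given the choices, $\tau$ has mean at least $m/2$. Jensen's inequality under the size-biased law of $M_1$, together with (21), gives

$$g_i\ge\tfrac w8\,\mathbb E[M_1e^{-M_1/M}]\ge\tfrac18e^{-10}\lambda.$$

**A random perturbation.** Let $\xi$ be uniform on $\{\pm1\}^N$, and put $v_i^a=we^{a\xi_i}$. The true parameter is $v^\epsilon$, where $\epsilon=c_0/\sqrt{\lambda T}\le2c_0$ and $c_0$ is a small constant. For any random inventory $u$,

$$\mathbb E\Pi(u;v^\epsilon)=\mathbb E\Pi(u;v^0)+\int_0^\epsilon\sum_i\mathbb E[\xi_ig_i(u;v^a)]\,da.\tag{22}$$

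Take $u=u_t$ and condition on all signs except $\xi_i$. Flipping $\xi_i$ changes $g_i(u;v^a)$ by at most $32\epsilon\lambda$ for fixed $u$. By (8), it changes the law of $u_t$ by at most $Cc_0$ in total variation. Hence

$$\mathbb E\Pi(u_t;v^\epsilon)\le\Pi^*(v^0)+Cc_0\epsilon\lambda N.$$

A clairvoyant can form $k$ disjoint pairs and stock one unit of a product with the larger sign in each pair. By symmetry, this earns as much as stocking $k$ fixed products whose signs are independently $+1$ with probability $3/4$. For these products, each summand in (22) is at least $\frac1{16}e^{-10}\lambda-C\epsilon\lambda$.

For small $c_0$, we conclude that $\mathbb E\Pi^*(v^\epsilon)-\mathbb E\Pi(u_t;v^\epsilon)\ge c\epsilon\lambda N$ in every cycle. The average regret is thus at least $cN\sqrt{\lambda T}$, and $N^2\lambda=\frac12N\min\{M,N\}$. ∎

### EC.5.3. Proof of Lemma 4

We first fix a small absolute constant $b$. All later constants may depend on $b$ but not on $C_3$, which is chosen last. Put $\Delta=N+\sqrt M$. The hypothesis gives $\Delta\le2\sigma/C_3$, so terms of size $C\Delta$ are negligible compared with $c\sigma$.

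**Step 1: the instance.** Let $m_0=\lfloor M/4\rfloor$. Chebyshev's inequality and Assumption 1 give

$$1-\bar F(m_0)\le\min\Big\{\frac{16\sigma^2}{9M^2},\ \frac M{4\sigma}\Big\}\le\frac12.$$

Define $\Phi(a)=\sum_{m\ge1}\bar F(m)\mathbf 1\{\bar F(m)\le a\}$. The function $\bar F$ falls in steps of at most $1/\sigma$, so at least $\sigma/20-1$ of its values lie in $[0.05,0.1]$. Also, $\bar F(m)\le0.2$ implies $m>M-2\sigma$. Hence

$$c\sigma\le\Phi(0.1)\le\Phi(0.2)\le\mathbb E(M_1-M+2\sigma+1)_+\le4\sigma.$$

Divide $[0.1,0.2]$ into intervals of length $b$. On one of them, say $[\bar o,\bar o+b]$, we have $\Phi(\bar o+b)\le(1+O(b))\Phi(\bar o)$. Define

$$\beta=b\,\Phi(\bar o),\qquad G(a)=\sum_{m\ge1}\big((1-a)\bar F(m)-\bar o\big)_+,\qquad W=\Big\lceil\frac{G(0)}{0.6\beta}\Big\rceil.$$

Since $0.3m_0\le G(0)\le M$, the integer $W$ has order $M/(b\sigma)$. In particular $1/W=O(b)$ by (21), and $W\le N/2$ once $C_3$ is large.

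There are $W$ premium products, with price $1$, ordering cost $\bar o$ and attraction $1$. The other $N-W$ products are basic, with price $b$, ordering cost $0$ and a common attraction $w\in[1/4,1]$.

For $z\ge0$, write $y=z/(1+z)$ and define

$$\Psi(z)=byM+\frac W{1+W+z}\,G(by).$$

Step 2 will show that $\Psi(z)$ describes the profit from keeping basic products of total attraction $z$ on the shelf.

The right derivative of $aM+G(a)$ is $\Phi(\bar o/(1-a))$, and $\bar o/(1-b)\le\bar o+b$. Thus

$$byM+G(by)=G(0)+\beta y(1+O(b)),\qquad G(by)=0.6\beta W(1+O(b)).$$

Write $\Psi(z)=byM+G(by)-\frac{1+z}{1+W+z}G(by)$. It follows that

$$\Psi(z)-\Psi(0)=\beta\Big(\frac z{1+z}-0.6z+O(b)\Big)\qquad(0\le z\le2).$$

Since $\frac{1+z}{1+W+z}$ increases in $z$, we also have $\Psi(z)-\Psi(0)\le\beta(-0.2+O(b))$ for $z\ge2$. All implied constants so far are absolute. Fix $b\le1/100$, with $0.1/b$ an integer, so small that

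$$\Psi(1/4)\ge\Psi(0)+\beta/25,\qquad\Psi(z)\le\Psi(0)-\beta/25\quad\text{for all }z\ge1.\tag{23}$$

From now on $\beta\ge c\sigma$ and $W\le CM/\sigma$.

**Step 2: the optimal value.** Let $V(w)$ be the optimal profit, and let $\Psi^*(w)=\max_{k\in\mathbb Z_+}\Psi(kw)$. We claim that

$$\Psi^*(w)-C\Delta\le V(w)\le\Psi^*(w).\tag{24}$$

Consider the endless line of customers. Suppose customer $m$ finds $W_m$ premium products, and basic products of total attraction $z_m$. Every unit eventually sells, so we may charge its ordering cost to the customer who takes it. Revenue from customer $m$ is collected with probability $\bar F(m)$. With $a_m=\bar F(m)-\bar o$ and $b_m=b\bar F(m)$, this gives exactly

$$\Pi(u)=\mathbb E\sum_{m\ge1}\chi_m,\qquad\chi_m=\frac{a_mW_m+b_mz_m}{1+W_m+z_m}.$$

The fraction is monotone in $W_m$. Therefore $\chi_m\le\psi_m(z_m)$, where

$$\psi_m(z)=\max\Big\{\frac{b_mz}{1+z},\ \ b_m+\frac{a_mW-b_m(1+W)}{1+W+z}\Big\}=b_my+\frac W{1+W+z}(a_m-b_my)_+.$$

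Note that $\sum_m\psi_m=\Psi$.

The inequality $a_mW\ge b_m(1+W)$ holds on an initial segment $m\le m_1$. For $m\le m_0$ it holds with slack at least $W/4$, so $m_1\ge m_0$. The function $\psi_m$ is nonincreasing for $m\le m_1$ and nondecreasing for $m>m_1$. Since $z_m$ is nonincreasing in $m$,

$$\chi_m\le\psi_m(z_m)\le\psi_m(z_{m_1})\qquad\text{for every }m.\tag{25}$$

Summing over $m$ proves the upper bound in (24).

For the lower bound, (23) lets us restrict attention to $z=kw<1$. Put $\nu=1+W+z$, and let $q\le10M$ be the number of $m\ge1$ with $(1-by)\bar F(m)>\bar o$. Then

$$G(by)=(1-by)\,\mathbb E\min\{M_1,q\}-\bar oq.$$

Stock $\lceil q/\nu\rceil$ units of each premium product, and let the stock of $k$ basic products tend to infinity.

Fix $m\le q$. At least $m$ active points have occurred once each premium process has $\lceil m/\nu\rceil$ points and the stocked basic products and outside option together have $\lceil(1+z)m/\nu\rceil$. These $W+1$ waiting times each have mean and variance at most $m/\nu+1$. Hence

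$$\mathbb E\tau_m\le m/\nu+1+\sqrt{(W+1)(m/\nu+1)}\le m/\nu+C\Delta.$$

By (1), the expected number of non-premium choices among the first $m$ is $(1+z)\mathbb E\tau_m$. Expected premium sales $P$ therefore satisfy $P\ge(W/\nu)\mathbb E\min\{M_1,q\}-C\Delta$. Each non-premium choice is basic with probability $y$. The profit is thus

$$byM+(1-by)P-\bar oW\lceil q/\nu\rceil\ge\Psi(z)-C\Delta.$$

**Step 3: a point of negative sensitivity.** By (23) and (24), $V(1/4)-V(1)\ge c\sigma$. Divide the range of $\log w$ into intervals of a common small length $h$. On one of them, $V$ falls by at least $c\sigma h$.

Choose $u^*$ with gap at most $h^2$ at the left endpoint of that interval. Its profit falls by at least $c\sigma h-h^2$ across the interval. By (6), its gap stays below $h^2+2Mh$ there. The mean value theorem now gives, for any prescribed $\iota\in(0,1]$, a value $w$ and an inventory $u^*$ with gap at most $\iota$ such that

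$$\sum_{i\text{ basic}}g_i(u^*)\le-c\sigma.\tag{26}$$

The constant does not depend on $\iota$. Let $v$ denote the attraction vector for this $w$.

**Step 4: at most three basic products matter.** Put

$$\theta=\frac{m_0}{16(W+2)}\ge c\sigma,\qquad J=\{i\text{ basic}:u_i^*<\theta\}.$$

We show that at most three basic products lie outside $J$, and that $\sum_{i\in J}u_i^*\le C\Delta$.

Run the endless line from $u^*$, and write $z=z_{m_1}$. By (24) and (25), the quantity

$$\big(\Psi^*(w)-\Psi(z)\big)+\sum_m\big(\psi_m(z)-\chi_m\big)\tag{27}$$

has nonnegative terms and expectation at most $C\Delta$.

For a basic product $i$, let $X'_i$ be its sales to the first $m_0$ customers. Let $A_i$ be the sum of their conditional probabilities of choosing it. By orthogonality of martingale differences, both $\sum_i(X'_i-A_i)^2$ and $(\sum_{i\in J}(X'_i-A_i))^2$ have expectation at most $m_0\le M/4$. Markov's inequality gives a sample path on which both are at most $M$ and (27) is at most $C\Delta$. Fix this path.

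By (23), $z<1$. Call a basic product *lasting* if customer $m_1$ finds it in stock. There are $z/w<4$ lasting products.

For $m\le m_0$, put $\omega_m=(z_m-z)/(1+W_m+z_m)$. Then

$$\chi_m\le(1-\omega_m)\psi_m(z)+\omega_mb_m,\qquad\psi_m(z)-b_m\ge\frac{W/4}{W+2}\ge\frac1{12}.$$

The bound on (27) therefore gives

$$\sum_{i\text{ basic, not lasting}}A_i=\sum_{m\le m_0}\omega_m\le C\Delta.\tag{28}$$

On the other hand, any basic product available to customer $m_0$ has

$$A_i=\sum_{m\le m_0}\frac{w(1-\omega_m)}{1+W_m+z}\ge\frac{m_0/2}{4(W+2)}=2\theta.$$

Each lasting product thus has $u_i^*\ge X'_i\ge2\theta-\sqrt M\ge\theta$. By (28), every other basic product is unavailable to customer $m_0$, so $u_i^*=X'_i\le C\Delta<\theta$. Hence $J$ is exactly the set of basic products that are not lasting, and

$$\sum_{i\in J}u_i^*=\sum_{i\in J}X'_i\le\sum_{i\in J}A_i+\sqrt M\le C\Delta.$$

Both conclusions concern only the deterministic vector $u^*$. Since $|g_i|\le x_i\le u_i^*$, (26) shows that some basic product satisfies

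$$g_i(u^*;v)\le-c_1\sigma\tag{29}$$

for an absolute constant $c_1>0$. By permuting the entries of $u^*$, we can make this any basic product we choose.

**Step 5: the retailer cannot test every basic product.** At $v$, we have $R^*=(1-\bar o)W/(1+W)\ge0.4$. Keeping the first $\lceil M\rceil$ terms of $G(0)$ gives $G(0)\ge M-\sigma-\bar o(M+1)$. Hence $MR^*-\Psi(0)\le\sigma+1$. By (7) and (24), every inventory satisfies

$$\sum_{i\text{ basic}}x_i(u;v)\le C\sigma+C\big(\Pi^*(v)-\Pi(u;v)\big).\tag{30}$$

Fix a policy. If its regret at $v$ exceeds $\sigma T\ge\sqrt{N\sigma T}$, we are done. Otherwise, (30) gives a basic product $j$ with

$$\mathbb E_v\sum_{t\le T}x_j(u_t;v)\le C\sigma T/N.\tag{31}$$

Obtain $v'$ by multiplying $v_j$ by $e^{-\epsilon}$, where $\epsilon=c_0\sqrt{N/(\sigma T)}\le c_0/\sqrt\sigma$. Arrange that (29) holds for $j$.

By (30) and (2), $x_j(u^*)\le C\sigma$ on the segment from $v$ to $v'$. By (6), the second derivative of $\Pi(u^*)$ in $\log v_j$ is at most $C\sigma^{3/2}$ in absolute value there. Taking $c_0$ small and $\iota\le c_1\sigma\epsilon/4$, we get

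$$\Pi^*(v')\ge\Pi^*(v)-\iota+c_1\sigma\epsilon-C\sigma^{3/2}\epsilon^2\ge\Pi^*(v)+c_1\sigma\epsilon/2.$$

By (2) and (6), every $u$ satisfies $\Pi(u;v')\le\Pi^*(v)+2\epsilon x_j(u;v)$. Any inventory with $x_j(u;v)\le c_1\sigma/8$ therefore has gap at least $c_1\sigma\epsilon/4$ at $v'$.

By (31), the expected fraction of cycles that use such an inventory is at least $1-C/N\ge3/4$ under $v$. By (8) and (31), $\mathrm{TV}(\mathbb P_v,\mathbb P_{v'})\le Cc_0\le1/4$, so the expected fraction is at least $1/2$ under $v'$. Consequently,

$$\mathrm{Reg}(\pi;v',T)\ge\frac{c_1\sigma\epsilon T}{8}=\frac{c_0c_1}{8}\sqrt{N\sigma T}.\qquad∎$$
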